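# Accelerated Primal-Dual Column Updates for Sparse Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for $\ell_1$-constrained empirical risk minimization with $n$ samples, $d$ features, condition number $\kappa$ and an $s$-sparse solution. For any smooth convex loss and a ridge regularizer, it reaches duality gap $\epsilon$ in expected time $\tilde O((nd+n\sqrt{s\kappa})\log\frac1\epsilon)$. Apart from reading the data, this is the bound for accelerated coordinate descent when the support is known in advance. Primal-Dual Block Frank-Wolfe was stated to take time $O(s(n+\kappa)\log\frac1\epsilon)$, under stronger assumptions. We show that this bound omits a necessary $nd$ term. With that term restored, our bound is at least as good up to logarithms whenever $n\le d$, and polynomially better on ill-conditioned problems. For quadratic loss the same holds for all $n$ and $d$.

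## 1 Introduction

The subject of this paper is the problem
$$
\min_{x\in C}\ P(x)=\frac1n\sum_{i=1}^n f_i(a_i^\top x)+g(x),\qquad C=\{x\in\mathbb R^d:\|x\|_1\le\lambda\},\tag{1}
$$
which includes the Elastic Net, smoothed SVMs and sparse logistic regression. The losses are $\beta$-smooth, $g$ is $\mu$-strongly convex and $L$-smooth, and $R$ bounds the squared norms of the samples. We write $\kappa=\beta R/\mu$.

When the solution has $s\ll d$ nonzero entries, one would like a method that (1) converges linearly with a $\sqrt\kappa$ dependence, (2) has no polynomial factor of $d$ in the part of its cost that grows with $\kappa$, and (3) assumes sparsity of the solution only.

Lei, Zhuo, Caramanis, Dhillon and Dimakis [17] pursue the second goal. Their Theorem 4.1 states the running time
$$
O\Big(\frac L\mu\Big(ns+\frac\beta\alpha s\kappa\Big)\log\frac1\epsilon\Big).\tag{2}
$$
It requires each loss to be $\alpha$-strongly convex on an interval and linear outside it. It also requires $s$ to bound the sparsity of the best response to every dual iterate. Section 3.2 shows that (2) cannot hold as stated, because every algorithm needs time $\Omega(nd)$.

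We meet all three goals, with expected running time
$$
\tilde O\Big(\Big(\frac L\mu\,nd+n\sqrt{\frac L\mu\,s\kappa}\Big)\log\frac1\epsilon\Big).\tag{3}
$$
The parameter $\alpha$ disappears, and no incoherence or strict complementarity is assumed. For $n\le d$, the factor multiplying the logarithm in (3) is $O(\frac L\mu nd+s\kappa)$. For example, with a ridge regularizer and $s\kappa=d^2$, the factor in (2) is at least $d^2$, while ours is $O(nd)$.

The main difficulty is to find the relevant features without scanning all $d$ of them at every step. Our primal update contains a damping term that limits the total relative movement of the dual slacks. A sketch can then track all the slacks while inspecting each feature only a polylogarithmic number of times on average, in addition to $\tilde O(1)$ features per step.

## 2 Related Work

Earlier improvements come from two sources: sampling the data matrix and exploiting the sparsity of the solution.

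Accelerated row sampling costs $\tilde O(nd+d\sqrt{n\kappa})$ per constant-factor reduction of the error [3, 21]. Accelerated coordinate descent costs $\tilde O(nd+n\sqrt{d\kappa})$ on unconstrained problems [5]; see [18] for separable penalties. Entrywise sampling gives further gains on numerically sparse data [9, 14]. None of these bounds improves when the solution is sparse.

Restarted methods in $\ell_1$ geometry do use sparsity [2, 15]. The accelerated one [15] needs $\tilde O(\sqrt{s\kappa_1})$ gradients, where $\kappa_1$ is the ratio of $\ell_1$ smoothness to $\ell_2$ growth. Block Frank-Wolfe [4] and the method of Garber [12] make sparse or low-rank updates but are not accelerated. Garber [13] shows that acceleration is impossible when the constraint is accessible only through a weak proximal oracle. Our method works outside that oracle model.

Several ingredients are borrowed:

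- Tracking slacks with heavy-hitter sketches comes from interior point methods [7]. Related sketches are used in a first-order method in [8].
- Our damping is a discrete, coordinatewise form of Hessian-driven damping [6].
- We use the primal-dual view of acceleration [16] and stored control variates as in SAGA [11].
- We decrease a threshold gradually, as in homotopy methods [20], and use the step of [4] as an outer loop.

To our knowledge, the combination of these ideas and the bound (3) are new.

## 3 Setup

### 3.1 Notation

The matrix $A\in\mathbb R^{n\times d}$ has rows $a_i^\top$ and is stored as an array. Column $j$ of a matrix $B$ is $B_j$. The norm $\|\cdot\|$ is Euclidean, and scalar functions act on vectors entrywise. The minimizer of (1) is $x^*$, with value $P^*$.

We count real arithmetic operations, elementary functions and uniform random draws at unit cost. Evaluating $f_i'$ costs $O(1)$ and evaluating $\nabla g$ costs $O(d)$. The notation $\tilde O$ hides fixed powers of logarithms of the dimension and the condition numbers. It hides no dependence on $\epsilon$.

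The Lagrangian and the dual objective of (1) are
$$
\mathcal L(x,y)=g(x)+\frac1n\langle y,Ax\rangle-\frac1n\sum_if_i^*(y_i),\qquad D(y)=\min_{x\in C}\mathcal L(x,y).
$$

### 3.2 A Theoretical Vignette

A small example shows what a dimension-free bound can mean. Take $f_i(t)=\frac12(t-1)^2$, $g=\frac12\|\cdot\|^2$, $\lambda=1$ and $d\ge2$. Let $A$ have a single nonzero entry $A_{ij}=1$. Then $\alpha=\beta=\mu=L=R=1$ and $x^*=e_j/(n+1)$. Every best response is supported on $\{j\}$, so the hypotheses of [17] hold with $s=1$.

**Proposition 3.1.** *Suppose an algorithm reads at most $m$ entries of $A$ and, on each of these instances, finds $x$ with $P(x)-P^*<\frac1{8(n+1)^2}$ with probability at least $3/4$. Then $m\ge nd/4$.*

*Proof.* By strong convexity, such an $x$ satisfies $\|x-x^*\|<\frac1{2(n+1)}$, so its largest coordinate is $j$. Draw $(i,j)$ uniformly and compare with the run on the zero matrix. That run reads entry $(i,j)$ with probability at most $m/(nd)$, and it names $j$ with probability at most $1/d$. Hence $3/4\le m/(nd)+1/2$. ∎

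On these instances (2) would give $O(n\log n)$.

The failure can also be seen directly. For $n=d$, the algorithm of [17] starts at $y=0$ and changes one dual coordinate per iteration. The dual optimum has $n-1$ coordinates equal to $-1$, and $D$ is $\frac1n$-strongly concave. After $t$ iterations the dual gap is therefore at least $(n-1-t)/(2n)$. The proof in [17] takes the strong concavity of $D$ to be $1/\beta$, whereas it is $1/(n\beta)$.

We therefore allow polylogarithmically many passes over the data and aim to remove $d$ from the remaining cost.

## 4 Methodology

### 4.1 Primal-Dual Formulation

**Assumption 4.1.**

- Each $f_i$ is convex and $\beta$-smooth.
- $\frac1n\sum_i\|a_i\|^2\le R$.
- $g$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$.
- $\lambda>0$, and a known integer $1\le s\le d$ satisfies $\|x^*\|_0\le s$.

Appendix B.6 reduces (1) to problems on the orthant of dimension $p=2d$:
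$$
\min_{v\ge0}\ F(v)=\phi(Bv)+\langle c,v\rangle+\tfrac12\|v\|^2.\tag{4}
$$
Here $\phi:\mathbb R^n\to\mathbb R$ is convex and $1$-smooth, with gradient computable in time $O(n)$. The matrix satisfies $B\mathbf 1=0$ and $\|B\|_F^2\le K$, where $K\ge1$. The minimizer of (4) need not be sparse. Our task is only to compete with all $s$-sparse points.

Define
$$W(v)=-c-B^\top\nabla\phi(Bv),$$
so that $\nabla F(v)=v-W(v)$. The optimality condition is $v=\max\{W(v),0\}$. We replace the positive part in this condition by a smooth function. With $\ell=3+\ln(p/s)$ and $\gamma=e^{-\ell}$, let
$$
\chi(t)=\begin{cases}\gamma/(1-t),&t\le0,\\ \gamma e^t,&0\le t\le\ell,\\ 1+t-\ell,&t\ge\ell.\end{cases}
$$
The three pieces correspond to a logarithmic barrier, an entropy and a quadratic. Also define
$$
\sigma(t)=1+\max\{-t,0\},\qquad \omega(t)=\max\{\gamma,\chi'(t)\},\qquad S(z)=\sum_j\omega(z_j).
$$
We regard $\sigma(z_j)$ as the slack of coordinate $j$, and $S(z)$ as a soft count of active coordinates.

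*Problem (4) at scale $\theta>0$* has objective $F(\theta v)/\theta^2$. It is again of the form (4), with the same $B$ and with map $W_\theta(v)=W(\theta v)/\theta$. We call $z\in\mathbb R^p$ *$\theta$-central* if
$$\|W_\theta(\chi(z))-z\|_\infty\le\delta,\qquad\delta=10^{-4}.$$
This can be checked in time $O(np)$.

### 4.2 Damped Primal-Dual Column Updates

The parameters are
$$
M=2s\ell^2,\qquad H=1200M,\qquad \eta=\frac1{32\sqrt{HK}},\qquad \rho_j=\eta+256\eta^2H\|B_j\|^2,
$$
$$
\iota=\delta/\ell,\qquad T=\big\lceil4\eta^{-1}\ln(200MK^3/\delta^2)\big\rceil,\qquad\Lambda=4\ln(10pT).
$$
They satisfy $\eta\le\rho_j\le\frac12$ and $\sum_j\rho_j\le\eta p+\frac14$.

Algorithm 1 computes a central point at the current scale. It stores $u,\bar y\in\mathbb R^n$. The vectors $z=-c-B^\top\bar y$ and $v=\chi(z)$ are implicit, and any one of their coordinates costs $O(n)$ to evaluate. The algorithm also stores a stale copy $\tilde z$ of $z$, together with $\tilde v=\chi(\tilde z)$ and $B\tilde v$.

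> **Algorithm 1: Recentering from $v^0$**
>
> Set $u=Bv^0$, $\bar y=\nabla\phi(u)$ and $\tilde z=W(v^0)$. Repeat $T$ times:
>
> 1. **Dual update.** Set
> $$\hat u=(1-\eta)u+\eta B\tilde v,\qquad y=\nabla\phi(\hat u),\qquad\bar y^+=(1-\eta)\bar y+\eta y.$$
> This determines $z^+$, $v^+$, $\Delta z=z^+-z$ and $\Delta v=v^+-v$.
> 2. **Primal update.** Draw one index $j$ with probability $\pi_j=\omega(\tilde z_j)/S(\tilde z)$, and set
> $$u^+=\hat u+\frac\eta{\pi_j}\Big(v_j^+-\tilde v_j+\frac{\Delta v_j}{\rho_j}\Big)B_j.$$
> 3. **Refresh.** Let $h_j=\Delta z_j/(\sqrt{\rho_j}\,\sigma(\tilde z_j))$ and draw $U$ uniformly from $(0,1]$. For every $j$ with $\max\{\rho_j,\Lambda^2h_j^2\}\ge U$, set $\tilde z_j\leftarrow z_j^+$.
> 4. Set $(u,\bar y)\leftarrow(u^+,\bar y^+)$.
>
> Output $z$.

The term $\Delta v_j/\rho_j$ is the damping. Appendix A carries out Step 3 without forming $h$.

> **Algorithm 2: Solving (4) to accuracy $\epsilon_0$ against sparse points**
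>
> Set $z=0$ and $\theta=\|W(0)\|_\infty/\delta+\sqrt{\epsilon_0}$. While $\theta^2(M-S(z))>\epsilon_0$:
>
> 1. Set $v^0=(1+\iota)\chi(z)$ and $\theta\leftarrow\theta/(1+\iota)$.
> 2. Run Algorithm 1 at scale $\theta$ from $v^0$, aborting if it exceeds the time bound of Lemma 4.3. Repeat until the output is $\theta$-central, and call that output $z$.
>
> Output $\theta\chi(z)$.

### 4.3 Theoretical Analysis

The analysis has three parts. The lemmas and theorems are proved in Appendix B.

**Primal progress.** A central point either has a small soft count or is already at least as good as every sparse point.

**Lemma 4.2.** *If $z$ is $\theta$-central and $v^\circ\ge0$ is $s$-sparse, then*
$$F(\theta\chi(z))\le F(v^\circ)+\theta^2(M-S(z)).$$

**Primal-dual progress.** While the soft count is small, Algorithm 1 decreases a potential according to
$$\mathbb E\,\Phi^+\le\Big(1-\frac\eta4\Big)\Phi-\frac\gamma8\|h\|^2.$$
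The first term gives the accelerated rate. The second pays for the coordinate selection.

**Lemma 4.3.** *Let $z$ be $\theta$-central with $S(z)\le M$. Run Algorithm 1 at scale $\theta/(1+\iota)$ from $(1+\iota)\chi(z)$. With probability at least $1/2$, it returns a $\theta/(1+\iota)$-central point within time $\tilde O(np+n\sqrt{sK})$.*

The initial point of Algorithm 2 is central because $B\chi(0)=\gamma B\mathbf 1=0$. The loop runs only while $S(z)<M$ and $\theta^2>\epsilon_0/M$. The two lemmas therefore give the following.

**Proposition 4.4.** *Algorithm 2 returns $v\ge0$ with $F(v)\le F(v^\circ)+\epsilon_0$ for every $s$-sparse $v^\circ\ge0$. Its expected running time is*
$$\tilde O\big((np+n\sqrt{sK})\log(2+\|W(0)\|_\infty^2/\epsilon_0)\big).$$

**Overall progress.** We localize (1) around the current point, bisect on the multiplier of the constraint, and handle $g$ by block Frank-Wolfe steps. Each step calls Algorithm 2 with a relative accuracy that does not depend on $\epsilon$.

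**Lemma 4.5.** *Given $x$ and $r>0$ with $\|x-x^*\|\le r$, one can find a point within distance $r/2$ of $x^*$ in expected time $\tilde O\big(\frac L\mu nd+n\sqrt{s\kappa L/\mu}\big)$.*

**Theorem 4.6.** *Under Assumption 4.1, there is a randomized algorithm that always returns $x\in C$ and $y$ with $P(x)-D(y)\le\epsilon$. Its expected running time is*
$$
\tilde O\Big(\Big(\frac L\mu\,nd+n\sqrt{\frac L\mu\,s\kappa}\Big)\log\Big(2+\frac{\mu\lambda^2}\epsilon\Big)\Big).
$$

**Corollary 4.7.** *For $g=\frac\mu2\|\cdot\|^2$ and any smooth convex losses, including the smooth hinge, quadratic and logistic losses, the expected time is*
$$\tilde O\big((nd+n\sqrt{s\kappa})\log(2+\mu\lambda^2/\epsilon)\big).$$

Table 1 compares first-order methods in this setting. There $\kappa_1=1+\beta\max_j\|A_j\|^2/(n\mu)$, which is at least $\kappa/d$ when $R$ is the mean squared row norm.

| Algorithm | Time per constant-factor reduction |
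|---|---|
| Katyusha, SPDC [3, 21] | $nd+d\sqrt{n\kappa}$ |
| Accelerated coordinate descent [5] (no constraint) | $nd+n\sqrt{d\kappa}$ |
| Restarted $\ell_1$ acceleration [15], with exact gradients | $nd\sqrt{s\kappa_1}$ |
| Primal-Dual Block FW [17], as stated (see Section 3.2) | $ns+s\kappa$ |
| Corollary 4.7 | $nd+n\sqrt{s\kappa}$ |
| Corollary 4.7 and Theorem 4.8, quadratic loss | $nd+\min\{n,d\}\sqrt{s\kappa}$ |

*Table 1: Running times with logarithmic factors omitted.*

For $n\le d$, the term in Corollary 4.7 that depends on $\kappa$ is smaller than those of the first two rows by a factor of at least $\sqrt{d/s}$.

### 4.4 Extension to Tall Data Matrices

When $n>d$ and the losses are strongly convex, the rows can first be compressed, as in the iterative Hessian sketch [19].

**Theorem 4.8.** *In addition to Assumption 4.1, let $n\ge d$ and let each $f_i$ be $\alpha$-strongly convex on $\mathbb R$. Fix $\varrho\in(0,\frac12)$. With probability at least $1-\varrho$ over an initial sketch, duality gap $\epsilon$ is reached in expected time*
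$$
\tilde O\Big(\Big(\frac L\mu+\frac\beta\alpha\Big)\big(nd+d\sqrt{s\kappa}\big)\log\Big(2+\frac{\mu\lambda^2}\epsilon\Big)\Big),
$$
*where $\tilde O$ also hides $\log(1/\varrho)$.*

For the Elastic Net this gives the last row of Table 1, which is $O(nd+s\kappa)$ for every shape of $A$.

## 5 Conclusion

With a ridge regularizer, and apart from polylogarithmically many passes over the data, a sparse solution of (1) can be computed at the rate guaranteed for accelerated coordinate descent on its unknown support.

The result has limits. For general losses with $n>d$, it does not imply the bound $nd+s\kappa$ in the range $d^2\ll s\kappa\ll n^2$, and row sampling has the better bound when $ns>d^2$. We do not claim that the factor $L/\mu$ on the $nd$ term is necessary. The constants and logarithms have not been optimized, and the trace norm ball is not treated.

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *JCSS*, 2003.

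[2] A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*, 2012.

[3] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[4] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.

[5] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

[6] F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, 2002.

[7] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

[8] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

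[9] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. *FOCS*, 2020.

[10] M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.

[11] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[12] D. Garber. First-order sparse convex optimization: Better rates with sparse updates. arXiv:2506.19075.

[13] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

[14] N. Gupta, A. Sidford. Exploiting numerical sparsity for efficient learning: Faster eigenvector computation and regression. *NeurIPS*, 2018.

[15] S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.

[16] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Math. Programming*, 2018.

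[17] Q. Lei, J. Zhuo, C. Caramanis, I. S. Dhillon, A. G. Dimakis. Primal-dual block Frank-Wolfe. arXiv:1906.02436, June 2019.

[18] Q. Lin, Z. Lu, L. Xiao. An accelerated proximal coordinate gradient method. *NeurIPS*, 2014.

[19] M. Pilanci, M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

[20] L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.

[21] Y. Zhang, L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. arXiv:1409.3257.

## A Efficient Coordinate Selection

The *ideal run* of Algorithm 1 is the run in which Step 3 is performed exactly. Assign to each of its iterations the charge
$$
Z_t=1+|\{j:\rho_j\ge U\}|+\min\{p,\ \Lambda^2\|h\|^2/U\}.
$$

**Lemma A.1.** *Algorithm 1 has an implementation that, with probability at least $9/10$, coincides with the ideal run and takes time $\tilde O(np+n\sum_tZ_t)$.*

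*Proof.* A tree of partial sums supports sampling from $\pi$, and changing one weight, in time $O(\log p)$. Sorting the $\rho_j$ once makes $\{j:\rho_j\ge U\}$ a prefix of a list. Steps 1 and 2 then cost $\tilde O(n)$, as does updating $\tilde z_j$ and $B\tilde v$ for one refreshed coordinate. It remains to list all $j$ with $h_j^2\ge a$, where $a=U/\Lambda^2$.

Let $\Sigma\in\mathbb R^{k\times p}$ have independent uniform entries $\pm k^{-1/2}$. By [1], any fixed vector $w$ satisfies
$$\tfrac12\|w\|^2\le\|\Sigma w\|^2\le\tfrac32\|w\|^2\tag{5}$$
with probability at least $1-2e^{-k/24}$. Take $k=\lceil24\ln(40pT)\rceil$.

Build a balanced binary tree on the $p$ coordinates. At the node with index set $I$, store the $k\times n$ matrix
$$\sum_{j\in I}\frac{\Sigma_jB_j^\top}{\sqrt{\rho_j}\,\sigma(\tilde z_j)}.$$
Building the tree costs $O(knp)$, and a refresh costs $O(kn\log p)$. Multiplying the stored matrix by $\bar y-\bar y^+$ gives $\Sigma h_I$ in time $O(kn)$, where $h_I$ is $h$ with the entries outside $I$ set to zero.

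Starting at the root, expand each visited node with $\|\Sigma h_I\|^2\ge a/2$, and test the leaves reached exactly. Suppose (5) holds for all $h_I$. Then every required coordinate is found. Each expanded node has $\|h_I\|^2\ge a/3$, so at most $\min\{p,3\|h\|^2/a\}$ nodes per level are expanded.

The ideal run is independent of $\Sigma$ and generates at most $2pT$ vectors $h_I$. With probability at least $9/10$, all of them satisfy (5). On that event, induction over the iterations shows that the implementation coincides with the ideal run. ∎

## B Proofs

### B.1 Notation and Simple Facts

The function $\chi$ is a continuously differentiable increasing bijection from $\mathbb R$ to $(0,\infty)$. Checking its three pieces gives
$$
\sigma\chi'=\min\{\chi,1\},\qquad \chi'\le\sigma^2\chi'=\omega\le1.\tag{6}
$$
Define $E(a,b)=\int_b^a(\chi(t)-\chi(b))\,dt$. Then
$$
E(a,b)+E(b,a)=(a-b)(\chi(a)-\chi(b)),\qquad E(a,b)\ge\tfrac12(\chi(a)-\chi(b))^2,\tag{7}
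$$
where the inequality uses $0<\chi'\le1$.

**Claim B.1.**

1. *If $|a-b|\le\sigma(b)/2$, then $\chi'(a)/\chi'(b)$ and $\omega(a)/\omega(b)$ lie in $[\frac14,4]$.*
2. *For all $a,b$, we have $\omega(a)\le8\omega(b)+5E(a,b)$.*

*Proof.* (1) We have $|(\ln\chi')'|\le2/\sigma$ almost everywhere, and $\sigma$ is $1$-Lipschitz. Hence
$$|\ln\chi'(a)-\ln\chi'(b)|\le\int_0^{\sigma(b)/2}\frac{2\,dt}{\sigma(b)-t}=\ln4.$$
Taking maxima with $\gamma$ preserves the bound on the ratio.

(2) We may assume $\omega(a)>e^2\omega(b)$. Since $\ln\omega$ is nondecreasing and $1$-Lipschitz, $a>b+2$. For $t\in[a-1,a]$ we have $\omega(t)\ge\omega(a)/e>\gamma$, so $\chi(t)\ge\omega(t)\ge\omega(a)/e$. Since $\omega(b)<1$, we also have $\chi(b)\le\omega(b)<\omega(a)/e^2$. Thus $E(a,b)\ge(e^{-1}-e^{-2})\omega(a)\ge\omega(a)/5$. ∎

### B.2 Primal Progress

*Proof of Lemma 4.2.* Rescale so that $\theta=1$. Put $v=\chi(z)$ and $r=\nabla F(v)$. Centrality gives $|r_j-(\chi(z_j)-z_j)|\le\delta$. By strong convexity,
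$$
F(v)-F(v^\circ)\le\sum_jt_j,\qquad t_j=r_j(v_j-v_j^\circ)-\tfrac12(v_j-v^\circ_j)^2.
$$
The function $\chi(t)-t$ is nonincreasing, and $\ell\ge3$. This gives two cases.

- If $z_j\ge3$, then $r_j\le-1$, so $r_jv_j\le-\omega(z_j)$.
- If $z_j\le3$, then $r_j\le\sigma(z_j)$, so (6) gives $r_jv_j\le\omega(z_j)\le e^3\gamma=s/p$.

Therefore $t_j\le2s/p-\omega(z_j)$ whenever $v_j^\circ=0$.

Now let $v_j^\circ>0$. If $z_j\le-1$, then $r_j\ge0$ and $t_j\le r_jv_j\le1$. Otherwise $|r_j|\le\ell$ and $t_j\le r_j^2/2\le\ell^2/2$. In both cases $t_j\le\ell^2-\omega(z_j)$.

Summing gives $\sum_jt_j\le2s+s\ell^2-S(z)\le M-S(z)$. ∎

### B.3 The Warm Start

In Sections B.3 to B.5 we assume the hypotheses of Lemma 4.3 and rescale so that the new scale $\theta/(1+\iota)$ equals $1$.

The function $\phi(Bv)+\langle c,v\rangle+\sum_j\int_1^{v_j}\chi^{-1}(t)\,dt$ is strongly convex on the open orthant and tends to infinity at its boundary. Its minimizer $v^\dagger$ satisfies
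$$v^\dagger=\chi(z^\dagger),\qquad z^\dagger=W(v^\dagger).$$
Set $u^\dagger=Bv^\dagger$, $y^\dagger=\nabla\phi(u^\dagger)$ and $\tau_j=\eta/\rho_j\le1$. Define
$$
\Gamma(u)=\phi(u)-\phi(u^\dagger)-\langle y^\dagger,u-u^\dagger\rangle,
$$
$$
E_j=E(z_j,z_j^\dagger),\qquad\bar E_j=E(z_j^\dagger,z_j),\qquad N_j=\frac{(v_j-\tilde v_j)^2}{\omega(\tilde z_j)}.
$$
The potential of a state of Algorithm 1 is
$$
\Phi=\Gamma(u)+\sum_j\Big(E_j+(\tau_j+\eta)\bar E_j+\frac{N_j}{64}\Big).
$$
All its terms are nonnegative.

**Lemma B.2.** *The initial potential satisfies $\Phi_0\le M/2$. Moreover, $S(z^\dagger)\le34M$.*

*Proof.* In this proof $z$ denotes the old central point. We have $v^0=(1+\iota)\chi(z)$ and $z^0:=W(v^0)=(1+\iota)(z+e)$ for some vector $e$ with $\|e\|_\infty\le\delta$. We first show that
$$
|\chi(z_j^0)-v_j^0|\le\tfrac1{16}(\sigma\chi')(z_j^0),\qquad\omega(z_j^0)\le4\omega(z_j).\tag{8}
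$$

If $z_j\ge\ell+1$, then $z_j$ and $z_j^0$ both lie in the linear piece, where $\sigma\chi'=\omega=1$. There $|\chi(z_j^0)-v_j^0|=|\iota(\ell-1)+(1+\iota)e_j|\le3\delta$.

If $z_j<\ell+1$, then $|z_j^0-z_j|\le4\delta\sigma(z_j)$ and $\chi(z_j)\le2(\sigma\chi')(z_j)$. Claim B.1(1) gives the bound on $\omega$, and also
$$|\chi(z_j^0)-v_j^0|\le17\delta\,(\sigma\chi')(z_j)\le136\delta\,(\sigma\chi')(z_j^0).$$
This proves (8). In particular $S(z^0)\le4M$.

Next let
$$\mathcal I=\langle\nabla\phi(Bv^0)-y^\dagger,Bv^0-u^\dagger\rangle,\qquad\mathcal J_j=(z_j^0-z_j^\dagger)(\chi(z_j^0)-v_j^\dagger),\qquad\mathcal J=\sum_j\mathcal J_j.$$
These quantities are nonnegative. Since $\langle z^0-z^\dagger,v^0-v^\dagger\rangle=-\mathcal I$,
$$\mathcal I+\mathcal J=\sum_j(z_j^0-z_j^\dagger)(\chi(z_j^0)-v_j^0).$$
If $|z_j^0-z_j^\dagger|\le\sigma(z_j^0)/2$, the $j$th term is at most $\omega(z_j^0)/32$, by (6) and (8). Otherwise Claim B.1(1) gives $|\chi(z_j^0)-v_j^\dagger|\ge(\sigma\chi')(z_j^0)/8$, so the term is at most $\mathcal J_j/2$. Hence $\mathcal I+\mathcal J/2\le M/8$.

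Initially $N_j=0$ and $\Gamma(u)\le\mathcal I$. By (7), $\Phi_0\le\mathcal I+2\mathcal J\le M/2$. By Claim B.1(2), $S(z^\dagger)\le8S(z^0)+5\mathcal J\le34M$. ∎

### B.4 Primal-Dual Progress

Call an iteration of the ideal run *good* if the following holds at its start and at the start of every earlier iteration:
$$
\Phi\le5M,\qquad|z_j-\tilde z_j|\le\sigma(\tilde z_j)/4\quad\text{for all }j.\tag{9}
$$
The vectors $y$, $z^+$, $v^+$ and $h$ are determined by the state at the start of the iteration.

**Lemma B.3.** *Every iteration satisfies $\|y-y^\dagger\|\le2\sqrt\Phi$. In a good iteration, conditionally on the past,*
$$\mathbb E\,\Phi^+\le\Big(1-\frac\eta4\Big)\Phi-\frac\gamma8\|h\|^2.$$

*Proof.* **Size of the step.** The function $\Gamma$ is convex, nonnegative and $1$-smooth, so $\|\nabla\Gamma\|^2\le2\Gamma$. Write $\hat u=u'+\eta B(\tilde v-v^\dagger)$, where $u'=(1-\eta)u+\eta u^\dagger$ satisfies $\Gamma(u')\le\Gamma(u)$. By (6) and (7), $\|\tilde v-v\|\le8\sqrt\Phi$ and $\|v-v^\dagger\|\le\sqrt{2\Phi}$. Therefore
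$$\|y-y^\dagger\|\le\sqrt{2\Phi}+\eta\sqrt K\,(8+\sqrt2)\sqrt\Phi\le2\sqrt\Phi.$$
The initial $\bar y$ satisfies the same bound, and each later $\bar y$ is a convex combination of it and earlier vectors $y$. In a good iteration it follows that
$$|\Delta z_j|\le\eta\sqrt K\,\|y-\bar y\|\le4\eta\sqrt{5MK}\le\tfrac18.$$
The segment between $z_j$ and $z_j^+$ thus lies within $\sigma(\tilde z_j)/2$ of $\tilde z_j$.

Put $V_j=\Delta z_j\Delta v_j/\rho_j\ge0$. Claim B.1(1) and (6) give
$$
\frac{(\Delta v_j)^2}{\omega(\tilde z_j)}\le4\rho_jV_j,\qquad V_j\ge\frac\gamma4h_j^2.\tag{10}
$$
Both parts of Claim B.1, together with Lemma B.2, give
$$S(\tilde z)\le4S(z)\le4\big(8S(z^\dagger)+5\Phi\big)\le H.\tag{11}$$

**Variance.** The bracket in Step 2 equals $v_j-\tilde v_j+(1+1/\rho_j)\Delta v_j$. By (10), (11) and the definition of $\rho_j$,
$$
\tfrac12\mathbb E\|u^+-\hat u\|^2\le\sum_j\eta^2H\|B_j\|^2\Big(N_j+\frac{16V_j}{\rho_j}\Big)\le\sum_j\Big(\frac{\rho_jN_j}{256}+\frac{V_j}{16}\Big).\tag{12}
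$$

**Coupling.** With entrywise division by $\rho$, the updates give
$$\mathbb E\,u^+=(1-\eta)u+\eta u^\dagger+\eta B(v^+-v^\dagger+\Delta v/\rho),$$
$$-\eta B^\top(y-y^\dagger)=(1-\eta)\Delta z+\eta(z^+-z^\dagger).$$
The tangent of $\Gamma$ at $\hat u$ has slope $y-y^\dagger$. Its value is at most $\Gamma(u)$ at $u$, and at most $0$ at $u^\dagger$. Smoothness then yields
$$
\mathbb E\,\Gamma(u^+)\le(1-\eta)\Gamma(u)-\sum_jX_j+\tfrac12\mathbb E\|u^+-\hat u\|^2,\tag{13}
$$
where
$$X_j=\big[(1-\eta)\Delta z_j+\eta(z_j^+-z_j^\dagger)\big]\big[v_j^+-v_j^\dagger+\Delta v_j/\rho_j\big].$$
To expand this product we use three relations:
$$
\begin{aligned}
\Delta z_j\,(v_j^+-v_j^\dagger)&\ge\int_{z_j}^{z_j^+}(\chi(t)-v_j^\dagger)\,dt=E_j^+-E_j,\\
(z_j^+-z_j^\dagger)\,\Delta v_j&\ge\int_{z_j}^{z_j^+}(t-z_j^\dagger)\chi'(t)\,dt=\bar E_j^+-\bar E_j,\\
(z_j^+-z_j^\dagger)(v_j^+-v_j^\dagger)&=E_j^++\bar E_j^+.
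\end{aligned}
$$
They give
$$
X_j\ge E_j^+-(1-\eta)E_j+(\tau_j+\eta)\bar E_j^+-\tau_j\bar E_j+(1-\eta)V_j.\tag{14}
$$

**Staleness.** Coordinate $j$ is refreshed with probability at least $\rho_j$, and then $N_j^+=0$. Young's inequality and (10) give
$$
\mathbb E\,N_j^+\le(1-\rho_j)\Big[\Big(1+\frac{\rho_j}2\Big)N_j+\Big(1+\frac2{\rho_j}\Big)4\rho_jV_j\Big]\le\Big(1-\frac{\rho_j}2\Big)N_j+8V_j.\tag{15}
$$

**Summation.** Combining (12) to (15),
$$
\mathbb E\,\Phi^+\le(1-\eta)\Gamma(u)+\sum_j\Big[(1-\eta)E_j+\tau_j\bar E_j+\Big(1-\frac{\rho_j}4\Big)\frac{N_j}{64}-\Big(\frac{13}{16}-\eta\Big)V_j\Big].
$$
We have $\tau_j\le(1-\eta/2)(\tau_j+\eta)$, $\rho_j\ge\eta$ and $\frac{13}{16}-\eta\ge\frac12$. The second inequality in (10) finishes the proof. ∎

### B.5 Cost of Recentering

*Proof of Lemma 4.3.* We exclude five events, each of probability at most $1/10$. The first four concern the ideal run. Let $\mathbf 1_t$ indicate that iteration $t\in\{0,\dots,T-1\}$ is good.

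**The potential grows.** Stopped at the first violation of (9), $\Phi$ is a nonnegative supermartingale that starts at no more than $M/2$. By the maximal inequality, it exceeds $5M$ with probability at most $1/10$.

**A stale value becomes inaccurate.** We have
$$\max\{\rho_j,\Lambda^2h_j^2\}\ge\Lambda|\Delta z_j|/\sigma(\tilde z_j)=:a_{j,t}.$$
So coordinate $j$ escapes a refresh in iteration $t$ with conditional probability at most $e^{-a_{j,t}}$.

Fix $j$ and a starting time $t_0$. Multiply $\exp(\sum_{t_0\le t'<t}a_{j,t'})$ by the indicator that $j$ was not refreshed in those iterations. This is a nonnegative supermartingale that starts at $1$. A violation of the second condition in (9) forces one of these $pT$ processes above $e^{\Lambda/4}$. This has probability at most $pTe^{-\Lambda/4}=1/10$.

Outside these two events, all iterations are good.

**The output is not central.** Lemma B.3 gives $\mathbb E[\mathbf 1_t\Phi_t]\le(1-\eta/4)^t\Phi_0$. By convexity,
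$$\|\bar y_T-y^\dagger\|^2\le4(1-\eta)^T\Phi_0+4\eta\sum_{t<T}(1-\eta)^{T-1-t}\Phi_t.$$
Hence
$$\mathbb E\big[\mathbf 1_{T-1}\|\bar y_T-y^\dagger\|^2\big]\le10(1-\eta/4)^T\Phi_0\le5Me^{-\eta T/4}.$$
The map $W$ is $K$-Lipschitz and $\chi$ is $1$-Lipschitz, so the output satisfies
$$\|W(\chi(z))-z\|^2\le(K+1)^2\|z-z^\dagger\|^2\le4K^3\|\bar y_T-y^\dagger\|^2.$$
By Markov's inequality and the choice of $T$, the probability that all iterations are good and the output is not central is at most $1/10$.

**The charges are large.** Summing Lemma B.3 over the iterations gives
$$\mathbb E\sum_t\mathbf 1_t\|h\|^2\le8\Phi_0/\gamma\le4M/\gamma=O(p\ell^2).$$
For $a\ge0$ we have $\mathbb E_U\min\{p,a/U\}\le1+a\ln p$. Therefore
$$
\mathbb E\sum_t\mathbf 1_tZ_t\le T(3+\eta p)+O(p\ell^2\Lambda^2\ln p)=\tilde O(p+\sqrt{sK}).
$$
The sum exceeds ten times this bound with probability at most $1/10$.

**The sketch fails.** By Lemma A.1 this has probability at most $1/10$.

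Outside all five events, the implementation returns a central point in time $\tilde O(np+n\sqrt{sK})$. ∎

### B.6 From the Orthant to the $\ell_1$ Ball

*Proof of Lemma 4.5.* The function $P$ is $L_P$-smooth with $L_P=L+\beta R$. Let $q=2d(\kappa+L/\mu)$ and $\nu^*=\|\nabla P(x^*)\|_\infty$. The optimality conditions for (1) are
$$-\nabla P(x^*)\in\nu^*\partial\|x^*\|_1,\qquad\nu^*(\|x^*\|_1-\lambda)=0.\tag{16}$$

**Localization.** Let $J=\{j:|x_j|>r\}$. Let $\hat x$ agree with $x$ on $J$ and vanish elsewhere. On $J$, the entries of $x^*$ are nonzero and have the signs of $\hat x$. So $x^*-\hat x$ is $s$-sparse, with entries of size at most $2r$. Let $v^\circ\in\mathbb R^{2d}_{\ge0}$ consist of its positive and negative parts. Then $v^\circ$ is $s$-sparse and $\|v^\circ\|\le2\sqrt s\,r$.

For $v=(v',v'')\in\mathbb R^{2d}$ define
$$
\Pi(v)=P(\hat x+v'-v'')+\mu\langle v',v''\rangle,\qquad\psi(v)=\langle b,v\rangle+\|\hat x\|_1-\lambda.
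$$
Here $(b_j,b_{d+j})=(\operatorname{sign}\hat x_j,-\operatorname{sign}\hat x_j)$ for $j\in J$, and $(b_j,b_{d+j})=(1,1)$ otherwise. Then $\psi(v^\circ)=\|x^*\|_1-\lambda$. By (16), the vector $w=\nabla\Pi(v^\circ)+\nu^*b$ is nonnegative and vanishes on the support of $v^\circ$.

Put $G=6L_P\sqrt s\,r$, $\hat\nu=\|\nabla P(\hat x)\|_\infty$ and $\hat w=\nabla\Pi(0)+\hat\nu b$. Smoothness gives $|\hat\nu-\nu^*|\le G/3$ and $\|\hat w-w\|_\infty\le G$. The computable vector $e=\max\{\hat w-G\mathbf 1,0\}$ therefore satisfies $0\le e\le w$ and $\|\hat w-e\|_\infty\le G$. Define
$$\Pi_\nu(v)=\Pi(v)-\langle e,v\rangle+\nu\psi(v),\qquad\nu\in I=[\max\{\hat\nu-G,0\},\ \hat\nu+G].$$
This family has three properties.

1. We can write $\Pi_\nu=\tilde f+\tilde g$, where $\tilde f$ is the loss term and $\tilde g$ is $\mu$-strongly convex and $2L$-smooth. Indeed, up to affine terms, $\tilde g(v)$ is $\frac\mu2\|v\|^2$ plus a convex $(L-\mu)$-smooth function of $v'-v''$.
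2. We have $\nu^*\in I$, and $v^\circ$ minimizes $\Pi_{\nu^*}$ on the orthant. This holds because the gradient $w-e$ is nonnegative and vanishes on the support of $v^\circ$.
3. For all $\nu\in I$, we have $\|\nabla\Pi_\nu(0)\|_\infty\le2G$.

Set
$$\xi=\frac{\mu r}{32\sqrt d},\qquad\epsilon_1=\frac{\mu r^2}{64},\qquad\epsilon_2=\frac{\epsilon_1\xi}{2G}\le\epsilon_1.$$

**A fixed multiplier.** Given $\nu\in I$, we compute $v\ge0$ with
$$\Pi_\nu(v)\le\Pi_\nu(v^\circ)+\epsilon_2.\tag{17}$$
Let $\zeta=\mu/(2L)$ and $v_0=0$. At the iterate $v_k$, form the model
$$
Q(v)=\tilde f((1-\zeta)v_k+\zeta v)+\tilde g(v_k)+\zeta\langle\nabla\tilde g(v_k),v-v_k\rangle+\frac{\mu\zeta}2\|v-v_k\|^2.
$$
Up to a constant, $Q/(\mu\zeta)$ has the form (4) with
$$
B=\sqrt{\frac\beta{2nL}}\,[A,-A],\qquad K=1+\frac{\beta R}L,\qquad\phi(u)=\frac1{n\mu\zeta}\sum_if_i\Big(t_i+\zeta\sqrt{\frac{2nL}\beta}\,u_i\Big).
$$
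The offsets $t_i$ are computed in one pass, and $\phi$ is $1$-smooth.

Algorithm 2 with $\epsilon_0=\epsilon_2/(2\mu)$ returns $v\ge0$ with $Q(v)\le Q(v^\circ)+\zeta\epsilon_2/2$. Set $v_{k+1}=(1-\zeta)v_k+\zeta v$. Smoothness of $\tilde g$ gives $\Pi_\nu(v_{k+1})\le Q(v)$. Convexity of $\tilde f$ and strong convexity of $\tilde g$ give $Q(v^\circ)\le(1-\zeta)\Pi_\nu(v_k)+\zeta\Pi_\nu(v^\circ)$. Hence
$$
\Pi_\nu(v_{k+1})-\Pi_\nu(v^\circ)\le(1-\zeta)\big(\Pi_\nu(v_k)-\Pi_\nu(v^\circ)\big)+\zeta\epsilon_2/2.\tag{18}
$$

Property 3 and smoothness give $|\Pi_\nu(0)-\Pi_\nu(v^\circ)|\le\mu r^2q^{O(1)}$, while $\epsilon_2\ge\mu r^2q^{-O(1)}$. So (17) holds after $O(\zeta^{-1}\log q)$ steps.

By (18), every iterate also satisfies $\Pi_\nu(v_k)\le\Pi_\nu(0)+\mu r^2q^{O(1)}$. Strong convexity and Property 3 then give $\|v_k\|\le rq^{O(1)}$. In each call to Algorithm 2,
$$W(0)=v_k-\mu^{-1}\big(\nabla\tilde f((1-\zeta)v_k)+\nabla\tilde g(v_k)\big),$$
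which has norm at most $rq^{O(1)}$ by Property 3 and smoothness. The logarithm in Proposition 4.4 is therefore $O(\log q)$. The expected cost of (17) is
$$\tilde O\Big(\frac L\mu\big(nd+n\sqrt{sK}\big)\Big)=\tilde O\Big(\frac L\mu nd+n\sqrt{s\kappa L/\mu}\Big).$$

**Bisection.** Let $v$ satisfy (17). Property 2, strong convexity and (16) give
$$
\frac\mu2\|v-v^\circ\|^2\le\epsilon_2+(\nu^*-\nu)(\psi(v)-\psi(v^\circ))\le\epsilon_2+(\nu^*-\nu)\psi(v).\tag{19}
$$
Starting from $I$, solve (17) at the midpoint $\nu$ of the current interval. Stop if $2G|\psi(v)|\le\epsilon_1$ or if the interval has length at most $\xi$. Otherwise keep the upper half when $\psi(v)>0$ and the lower half when $\psi(v)<0$. There are $O(\log q)$ rounds.

Whenever we continue, (19) gives
$$(\nu^*-\nu)\operatorname{sign}\psi(v)\ge-\epsilon_2/|\psi(v)|\ge-\xi.$$
So $\nu^*$ always remains within $\xi$ of the current interval.

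Under the first stopping rule, (19) gives $\|v-v^\circ\|^2\le4\epsilon_1/\mu=r^2/16$. Under the second, $|\nu-\nu^*|\le2\xi$, and the first inequality of (19) gives
$$
\frac\mu2\|v-v^\circ\|^2\le\epsilon_2+2\xi\sqrt{2d}\,\|v-v^\circ\|\le\epsilon_2+\frac\mu4\|v-v^\circ\|^2+\frac{8d\xi^2}\mu.
$$
In both cases $\|v-v^\circ\|^2\le r^2/8$. The point $\hat x+v'-v''$ is then within $\sqrt2\,\|v-v^\circ\|\le r/2$ of $x^*$. ∎

### B.7 Convergence of the Duality Gap

*Proof of Theorem 4.6.* Start with $x=0$ and $r=\lambda$. Apply Lemma 4.5, halving $r$ each time, until $\frac\mu2(\kappa+L/\mu)^2r^2\le\epsilon$. Return the projection $\bar x$ of $x-\nabla P(x)/L_P$ onto $C$, together with $y_i=f_i'(a_i^\top x)$. This last step costs $O(nd+d\log d)$.

The point $\bar x$ minimizes over $C$ the quadratic upper model of $P$ at $x$. Evaluating that model at $x^*$ gives $P(\bar x)-P^*\le L_Pr^2/2$.

Write $f=P-g$, which is $\beta R$-smooth. Fenchel's equality gives $\mathcal L(w,y)=g(w)+f(x)+\langle\nabla f(x),w-x\rangle$. For $w\in C$, optimality of $x^*$ gives
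$$g(w)-g(x^*)+\langle\nabla f(x^*),w-x^*\rangle\ge\frac\mu2\|w-x^*\|^2.$$
Therefore
$$
\mathcal L(w,y)-P^*\ge\frac\mu2\|w-x^*\|^2-\beta Rr\|w-x^*\|-\frac{\beta R}2r^2\ge-\frac\mu2(\kappa^2+\kappa)r^2.
$$
Combining the two bounds,
$$P(\bar x)-D(y)\le\frac\mu2\Big(\frac L\mu+2\kappa+\kappa^2\Big)r^2\le\frac\mu2\Big(\kappa+\frac L\mu\Big)^2r^2\le\epsilon.$$
The number of halvings is $O(\log q+\log(2+\mu\lambda^2/\epsilon))$, which gives the stated time. Corollary 4.7 is the case $L=\mu$. ∎

### B.8 Convergence for Tall Data Matrices

*Proof of Theorem 4.8.* We use the following result of [10]. There is a random matrix $\Sigma$ with $O(d\log(d/\varrho))$ rows and $O(\log(d/\varrho))$ nonzeros per column such that, with probability at least $1-\varrho$,
$$\tfrac12\|Ax\|^2\le\|\Sigma Ax\|^2\le2\|Ax\|^2\qquad\text{for all }x.$$
Compute $\Sigma A$ once and condition on this event. Define
$$B=\sqrt{\frac\alpha{2n\mu}}\,[\Sigma A,-\Sigma A],\qquad\|v\|_B^2=\mu\big(\|v\|^2+\|Bv\|^2\big).$$
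In this norm, $\Pi_\nu$ is $1$-strongly convex and $\zeta^{-1}$-smooth, where now $\zeta^{-1}=\max\{2L/\mu,4\beta/\alpha\}$.

In Section B.6, replace the model by
$$Q(v)=\Pi_\nu(v_k)+\zeta\langle\nabla\Pi_\nu(v_k),v-v_k\rangle+\frac\zeta2\|v-v_k\|_B^2.$$
Smoothness and strong convexity give the same two inequalities as before, and hence (18).

Up to a constant, $Q/(\mu\zeta)$ has the form (4) with $\phi=\frac12\|\cdot\|^2$, $K=1+2\kappa$ and $\tilde O(d)$ rows. Its vector $W(0)=v_k+B^\top Bv_k-\nabla\Pi_\nu(v_k)/\mu$ again has norm at most $rq^{O(1)}$.

Each step costs $O(nd)$ for the gradient and, by Proposition 4.4, $\tilde O(d^2+d\sqrt{s\kappa})$ in expectation for Algorithm 2. The rest of Sections B.6 and B.7 is unchanged. ∎
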